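\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\title{Number rigidity, Hankel operators and the hyperbolic-type point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that if the determinantal point process of an orthogonal projection is number rigid, then the Hankel operators with symbols $g$ and $\bar g$ have the same Hilbert--Schmidt norm for every bounded function $g$. This symmetry fails at every hyperbolic Landau level. We deduce that the hyperbolic-type point process of Demni and Lazag is insertion and deletion tolerant and is equivalent to all its reduced Palm measures. Moreover, the mean conditional variance of its number of particles in the centered disc of radius $r$, given the whole exterior configuration, is of order $(1-r^2)^{-1}$ as $r\to1^-$. We then consider a complete noncompact oriented surface of finite topological type, with bounded curvature and positive injectivity radius, in a sufficiently strong and nearly constant magnetic field. There, the process of a Landau band is number rigid if and only if Brownian motion is recurrent.
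\end{abstract}
\maketitle

\section{Introduction}
A point process is number rigid when the configuration outside a bounded set determines the number of particles inside. Ghosh and Peres discovered that the Ginibre process has this property (\cite{GP}). Their method, which exhibits linear statistics of small variance, has since been applied to many determinantal processes (see e.g. \cite{Buf}). In the other direction, Ghosh and Krishnapur showed that a Hermitian kernel can give a rigid process only if it is a projection (\cite{GK}). This condition is not sufficient: the zeros of the hyperbolic Gaussian analytic function are governed by the Bergman projection (\cite{PV}), yet they are insertion and deletion tolerant (\cite{HS}). Tolerance was extended to weighted Bergman spaces in \cite{BQ}. Bufetov, Fan and Qiu then proved it for spaces of holomorphic or polyanalytic functions which are stable under multiplication by bounded holomorphic functions, provided that a nonconstant such function exists (\cite{BFQ}).

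The Ginibre and the weighted Bergman processes describe fermions filling the lowest Landau level of the plane and of the Poincar\'e disc. The higher levels give Shirai's Ginibre-type processes (\cite{Shi}) and the hyperbolic-type processes of Demni and Lazag (\cite{DL}). The latter authors showed that the variance of the number of particles in a large disc is proportional to its hyperbolic area. Their result was followed by precise deviation estimates (\cite{FL}) and by variance bounds in more general hyperbolic settings (\cite{BB}, \cite{Laz}), while Kordyukov studied linear statistics of Landau bands on manifolds of bounded geometry (\cite{Kor}). Such estimates do not tell whether the fluctuations survive once the exterior configuration is known. Nor do the proofs of tolerance quoted above apply to a single higher level. Indeed, its eigenspace is not stable under multiplication by $z$, and the known realizations as zeros of random analytic functions concern the lowest level (\cite{PV}, \cite{FGHZ}).

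We answer this question through a necessary condition for rigidity which holds on any locally compact Polish space and involves no complex structure. If the process of a projection $P$ is rigid, then $(1-P)gP$ and $(1-P)\bar gP$ have the same Hilbert--Schmidt norm for every bounded function $g$ (Theorem \ref{teo1}). For spectral projections of second order elliptic operators on bounded sets, we show that failure of rigidity already forces tolerance (Theorem \ref{teo2}). At any hyperbolic Landau level, the two squared norms differ by exactly one for $g(z)=z$. Hence the hyperbolic-type process is tolerant and equivalent to all its reduced Palm measures. We further prove that, for large discs, a fixed proportion of the variance computed in \cite{DL} cannot be predicted from the exterior (Theorem \ref{teo3}). The mechanism needs neither symmetry nor explicit kernels. Take a complete noncompact oriented surface of finite topological type, with bounded curvature and positive injectivity radius, carrying a bounded potential and a sufficiently strong, nearly constant magnetic field. Then a Landau band is rigid if the surface is recurrent and tolerant if it is transient (Theorem \ref{teo4}). Within this class, rigidity therefore depends on the conformal type alone.

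The difference of the two squared norms is a classical quantity: up to normalization, it is the Schwinger term of \cite{Lun} and, for unimodular $g$, the index which measures the Hall conductance in \cite{ASS}. Physicists have also observed that measuring the occupation numbers of a planar Chern insulator leaves slowly decaying entanglement between the unmeasured regions (\cite{CWGVP}). To our knowledge, the connection with number rigidity is new.

Section 2 is devoted to the necessary condition for rigidity and Section 3 to the passage from non-rigidity to tolerance. We treat the hyperbolic-type point process in Section 4 and general surfaces in Section 5.

\section{Number rigidity revisited}
Let $E$ be a locally compact Polish space with a Radon measure $\mu$. We call \emph{bounded} the relatively compact Borel sets, and we identify a bounded function with its multiplication operator. An operator $T$ is \emph{supported in} $W$ if $T=\chi_WT\chi_W$. We write $\|\cdot\|_2\in[0,\infty]$ for the Hilbert--Schmidt norm and $\langle S,T\rangle=\tr(T^*S)$ for its scalar product.

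Let $P$ be a locally trace class orthogonal projection in $L^2(E,\mu)$, so that $\chi_BP$ is Hilbert--Schmidt for bounded $B$. Its determinantal process $\PP=\PP_P$ is the law of the random configuration $X$ such that
\begin{equation}\label{Fred}
\EE\prod_{x\in X}(1+h(x))=\det(1+PhP)
\end{equation}
for all bounded $h$ with bounded support (\cite{ST}). Let $N_B=|X\cap B|$. We denote by $\FF(W)$ the sigma-algebra generated by $X\cap W$, by $\PP|_W$ the law of $X\cap W$, and by $\Poi_B$ the Poisson process of intensity $\mu$ on $B$.

\begin{defi}
The process $\PP$ is \emph{rigid} if, for every bounded $B$, $N_B$ is almost surely equal to an $\FF(B^c)$-measurable variable. It is \emph{tolerant} if, for every bounded $B$, the measures $\PP$ and $\Poi_B\otimes\PP|_{B^c}$ are equivalent.
\end{defi}

Tolerance in this sense contains both the insertion and the deletion tolerance of \cite{HS}. We shall use two results of Bufetov, Qiu and Shamov (\cite[Proposition 2.5 and Lemma 1.11]{BQS}, see also \cite[Section 2.7.1]{BFQ}).
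\begin{itemize}
\item[(C1)] If $W$ is bounded, the law of $X\cap W^c$ given $\FF(W)$ is determinantal. Its kernel $K_W$ is the orthogonal projection onto the closure of $\{\chi_{W^c}f:\ f\in\Ran P,\ f=0\text{ on }X\cap W\}$.
\item[(C2)] If $B$ is bounded and bounded sets $W_n$ increase to $B^c$, then $\chi_BK_{W_n}\chi_B$ converges almost surely in trace norm to a positive contraction $K^B$. The law of $X\cap B$ given $\FF(B^c)$ is determinantal with kernel $K^B$.
\end{itemize}
For a bounded operator $S$, set
\[
\Gamma_S:=(1-P)SP .
\]
When $S$ is a function, this is the Hankel operator with symbol $S$. Conditioning decreases its norm on average:

\begin{pro}\label{pro1}
Let $W$ be bounded and let $S=h+T$, where $h$ is a bounded function vanishing outside $W$ and $T$ is a bounded operator supported in $W^c$. Then
\begin{equation}\label{Contr}
\EE\|(1-K_W)TK_W\|_2^2\leq\|\Gamma_S\|_2^2 .
\end{equation}
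If $T$ has finite rank and $Z:=\sum_{x\in X}h(x)+\tr(TK_W)$, then $\EE Z=\tr(PSP)$ and
\begin{equation}\label{Pyth}
\EE|Z-\EE Z|^2+\EE\|(1-K_W)TK_W\|_2^2=\|\Gamma_S\|_2^2 .
\end{equation}
\end{pro}

This proposition leads to the criterion on which the whole paper rests.

\begin{teo}\label{teo1}
If $\PP_P$ is rigid, then $\|\Gamma_g\|_2=\|\Gamma_{\bar g}\|_2$ for every bounded measurable $g:E\to\mathbb{C}$, both sides being possibly infinite.
\end{teo}

\begin{proof}[Proof of Proposition \ref{pro1}]
Write $K=K_W$ and assume first that $T$ has finite rank. We claim that
\begin{equation}\label{Master}
\EE\Big[\prod_{x\in X}(1+h(x))\,\det(1+TK)\Big]=\det(1+PSP).
\end{equation}
This is a form of the local property of \cite{BQS}, and we derive it by a change of basis in the manner of \cite{Gol}. If $T$ is self-adjoint, choose an orthonormal basis of $L^2(W^c)$, indexed by a set $I$, which diagonalizes $T$. It identifies $L^2(E)$ with $L^2(W\sqcup I)$, where $I$ carries the counting measure. Then $P$ becomes a locally trace class projection on the new space, and $T$ becomes a finitely supported function on $I$. The law of the configuration in $W$ is unchanged, since it depends only on $\chi_WP\chi_W$. By (C1), so is the conditional projection $K$. Thus \eqref{Master} follows from \eqref{Fred} on $W\sqcup I$ by conditioning on $W$. Next, let $T$ range over the operators on a fixed finite-dimensional subspace of $L^2(W^c)$. Both sides of \eqref{Master} are polynomials in the entries of $T$. They agree on Hermitian matrices, hence everywhere.

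Replace $S$ by $sS+tS^*$ in \eqref{Master} and expand in $s,t$, which is allowed because $N_W$ has all exponential moments. The coefficient of $s$ gives $\EE Z=\tr(PSP)$. The coefficient of $st$ gives
\[
\EE\Big[|Z|^2-\sum_{x\in X}|h(x)|^2-\|KTK\|_2^2\Big]=|\EE Z|^2-\|PSP\|_2^2 .
\]
The formula for the mean, applied to $S^*S=|h|^2+T^*T$, reads
\[
\EE\Big[\sum_{x\in X}|h(x)|^2+\|TK\|_2^2\Big]=\|SP\|_2^2 .
\]
The sum of the last two identities is \eqref{Pyth}.

Now let $T$ be bounded, and assume as we may that $\|\Gamma_S\|_2<\infty$. Set $Q=\chi_{W^c}P\chi_{W^c}$ and $\tilde P=\mathbf 1_{(1/2,1]}(Q)$. The operator $Q-Q^2=\chi_{W^c}P\chi_WP\chi_{W^c}$ is trace class, hence so is $Q-\tilde P$. As $P-Q$ is Hilbert--Schmidt, so is $P-\tilde P$. Moreover,
\begin{equation}\label{Split}
\Gamma_S=(1-\tilde P)T\tilde P+(1-P)S(P-\tilde P)-(P-\tilde P)S\tilde P,
\end{equation}
so that $(1-\tilde P)T\tilde P$ is Hilbert--Schmidt. Choose finite rank projections $E_k$ which commute with $\tilde P$ and increase to $\chi_{W^c}$, and put $T_k=E_kTE_k$, $S_k=h+T_k$. Then $S_k\to S$ and $S_k^*\to S^*$ strongly, and $(1-\tilde P)T_k\tilde P=E_k(1-\tilde P)T\tilde PE_k$. Each term of \eqref{Split} written for $S_k$ therefore converges in Hilbert--Schmidt norm, whence $\|\Gamma_{S_k}\|_2\to\|\Gamma_S\|_2$. Since $\|\cdot\|_2$ is lower semicontinuous under strong convergence, \eqref{Contr} follows from \eqref{Pyth} for $S_k$ and Fatou's lemma.
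\end{proof}

Taking $h=0$ and $W=W_n$, we obtain from (C2) and bounded convergence that
\begin{equation}\label{Mean}
\EE\tr(AK^B)=\tr(AP)\qquad\text{for $A$ of finite rank supported in $B$.}
\end{equation}

The idea behind Theorem \ref{teo1} is that its conclusion is obvious for a projection $K$ of finite rank, because
\begin{equation}\label{Finite}
\|(1-K)gK\|_2^2=\|gK\|_2^2-\|KgK\|_2^2=\|(1-K)\bar gK\|_2^2 ,
\end{equation}
and that rigidity makes the conditional kernels $K^B$ such projections.

\begin{proof}[Proof of Theorem \ref{teo1}]
By symmetry, it suffices to prove $\|\Gamma_{\bar g}\|_2\leq\|\Gamma_g\|_2$ when the right-hand side is finite. Let $\mathcal T$ be the space of finite rank operators supported in some bounded set. It is dense among the Hilbert--Schmidt operators. Fix $T\in\mathcal T$ and $\varepsilon>0$. Choose $T'\in\mathcal T$ with $\|\Gamma_g-\Gamma_{T'}\|_2\leq\varepsilon$, and a bounded set $B$ supporting $T$ and $T'$.

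Write $K=K^B$ and $K_n=K_{W_n}$. By rigidity, $\tr(K-K^2)=\Var(N_B\,|\,\FF(B^c))=0$, so $K$ is almost surely a projection of finite rank. Since $K_n$ is a projection,
\[
\|\chi_{B^c}K_n\chi_B\|_2^2=\tr\big(\chi_BK_n\chi_B-(\chi_BK_n\chi_B)^2\big)\longrightarrow0 .
\]
Thus $K_n\chi_B$ and $\chi_BK_n$ converge almost surely to $K$ in Hilbert--Schmidt norm. This has two consequences.

Firstly, $S=g-T'$ commutes with $\chi_B$, so that $\chi_B(1-K_n)SK_n\chi_B\to(1-K)SK$. By \eqref{Contr} and Fatou's lemma,
\begin{equation}\label{Approx}
\EE\|(1-K)(g-T')K\|_2^2\leq\varepsilon^2 .
\end{equation}
Secondly, let $\mathcal H$ be the Hilbert space of square integrable random pairs formed by a complex number and a Hilbert--Schmidt operator. For $A\in\mathcal T$ supported in $B$, set
\[
\tau_A:=\tr(AK)-\tr(AP),\qquad\Phi(A):=\big(\tau_A,\,(1-K)AK\big)\in\mathcal H .
\]
Letting $n\to\infty$ in \eqref{Pyth} with $h=0$, we get $\|\Phi(A)\|=\|\Gamma_A\|_2$ by bounded convergence. By polarization, $\langle\Phi(A),\Phi(A')\rangle=\langle\Gamma_A,\Gamma_{A'}\rangle$.

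Consider now the vectors
\[
v:=\big(\tau_{T'},\,(1-K)gK\big),\qquad w:=\big(\overline{\tau_{T'}},\,(1-K)\bar gK\big).
\]
By \eqref{Approx}, $\|v-\Phi(T')\|\leq\varepsilon$. Together with \eqref{Finite}, this gives
\begin{equation}\label{Bounds}
\|w\|=\|v\|\leq\|\Gamma_g\|_2+2\varepsilon,\qquad
|\langle v,\Phi(T^*)\rangle-\langle\Gamma_g,\Gamma_{T^*}\rangle|\leq2\varepsilon\|T\|_2 .
\end{equation}
The scalar components contribute the same amount $\EE[\tau_T\tau_{T'}]$ to $\langle\Phi(T),w\rangle$ and to $\langle v,\Phi(T^*)\rangle$. Using cyclicity of the trace, and \eqref{Mean} with $A=[g,T]$, we get
\begin{align*}
\langle\Phi(T),w\rangle-\langle v,\Phi(T^*)\rangle
&=\EE\tr\big(Kg(1-K)T-KT(1-K)g\big)\\
&=\EE\tr(K[g,T])=\tr(P[g,T])\\
&=\tr(\Gamma_{\bar g}^*T)-\langle\Gamma_g,\Gamma_{T^*}\rangle .
\end{align*}
In view of \eqref{Bounds} and of $\|\Phi(T)\|\leq\|T\|_2$, it follows that
\[
|\tr(\Gamma_{\bar g}^*T)|\leq(\|\Gamma_g\|_2+4\varepsilon)\|T\|_2 .
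\]
As $\varepsilon>0$ and $T\in\mathcal T$ are arbitrary, the theorem is proved.
\end{proof}

Let $\BB_g$ be the unital $*$-algebra of bounded operators $A$ such that $[g,A]$ and $[\bar g,A]$ are Hilbert--Schmidt. For a projection $P\in\BB_g$, define
\[
\kappa_g(P):=\|\Gamma_{\bar g}\|_2^2-\|\Gamma_g\|_2^2=\|Pg(1-P)\|_2^2-\|(1-P)gP\|_2^2 .
\]
This number is additive over orthogonal sums $P_1+P_2$ in $\BB_g$, because the terms $\|P_1gP_2\|_2^2$ and $\|P_2gP_1\|_2^2$ cancel. By \eqref{Finite}, it vanishes in finite rank.

\begin{rem}[Hall conductance]
Let $|g|=1$ and let $A=PgP$ act on $\Ran P$. Then $1-A^*A=\Gamma_g^*\Gamma_g$ and $1-AA^*=\Gamma_{\bar g}^*\Gamma_{\bar g}$, so $-\kappa_g(P)$ is the Fredholm index of $A$. A nonzero index thus excludes rigidity as soon as $[g,P]$ is Hilbert--Schmidt, on a lattice as well as in the continuum. The last hypothesis cannot be dropped: the Ginibre process is rigid although its index for $g=z/|z|$ is nonzero (\cite{ASS}).
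\end{rem}

\section{Elliptic projections and tolerance}
In this section, $E$ is a connected noncompact Riemannian manifold and $\mu$ has a smooth positive density. Let $\LL$ be a second order differential operator with smooth coefficients, whose principal part is that of the nonnegative Laplacian. We assume that $\LL$ is self-adjoint in $L^2(E,\mu)$ on a domain containing $C_c^\infty(E)$.

\begin{defi}
An orthogonal projection $P$ is \emph{elliptic} if $P\leq\mathbf 1_J(\LL)$ for such an operator $\LL$ and a bounded set $J\subset\mathbb{R}$ such that $\mathbf 1_J(\LL)$ is locally trace class.
\end{defi}

Let $p_1,\dots,p_l$ be points at which the correlation function of $\PP_P$ does not vanish. Recall from \cite{ST} that the reduced Palm measure at these points is the process of the subspace $\{f\in\Ran P: f(p_1)=\dots=f(p_l)=0\}$.

\begin{teo}\label{teo2}
Let $P$ be an elliptic projection.
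\begin{enumerate}
\item If $\PP_P$ is not rigid, then it is tolerant.
\item Assume that $P\in\BB_g$ and $\kappa_g(P)\neq0$ for some bounded $g$. Then $\PP_P$ is tolerant, and it is equivalent to $\PP_{P'}$ for every projection $P'\leq P$ with $P-P'$ of finite rank. In particular, it is equivalent to all its reduced Palm measures.
\end{enumerate}
\end{teo}

\begin{proof}
Exhaust $E$ by increasing bounded connected open sets $B_n$. Write $K^{B_n}=\sum_j\lambda_j\langle\cdot,f_j\rangle f_j$, with $\lambda_j>0$ and $(f_j)$ orthonormal. By \cite[Theorem 7]{HKPV}, given $\FF(B_n^c)$, we may sample $X\cap B_n$ in two stages. We first keep each $f_j$ independently with probability $\lambda_j$. We then sample the process of the projection $\Pi_n$ onto the span of the kept functions. In particular, the conditional law of $N_{B_n}$ charges exactly the integers between
\[
l_n^-:=\dim\ker(1-K^{B_n})\qquad\text{and}\qquad l_n^+:=\operatorname{rank}K^{B_n}\leq\infty .
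\]

\emph{Step 1. The decreasing sigma-algebras $\mathcal G_n:=\sigma(N_{B_n})\vee\FF(B_n^c)$ have trivial intersection.}
Consider the variables
\begin{equation}\label{Yu}
Y_u:=\prod_{x\in X}(1-u(x)^2),
\end{equation}
where $u\geq0$ has bounded support and $\sup u<1$. They form a multiplicative family which generates $\FF(E)$, so their span is dense in $L^1(\PP)$ and in $L^2(\PP)$. Let $u$ vanish outside $B\subset B_n$. By \eqref{Mean}, $\EE\Pi_n=\chi_{B_n}P\chi_{B_n}$. Since $\Pi_n$ and $P$ are projections, expanding the square gives
\[
\EE\|(\Pi_n-P)\chi_B\|_2^2=2\|P\chi_B\|_2^2-2\|\chi_{B_n}P\chi_B\|_2^2\longrightarrow0 .
\]
Hence $u\Pi_nu=(\Pi_nu)^*\Pi_nu$ tends to $uPu$ in trace norm, in probability. Consequently
\[
\EE[Y_u\,|\,\FF(B_n^c),\Pi_n]=\det(1-u\Pi_nu)\longrightarrow\det(1-uPu)=\EE Y_u
\]
in $L^1$. As $N_{B_n}=\operatorname{rank}\Pi_n$, we get $\EE[Y_u|\mathcal G_n]\to\EE Y_u$. By density, the same holds for every integrable variable, which proves the claim.

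\emph{Step 2. If $\PP$ is not rigid, then $a_n^-:=N_{B_n}-l_n^-$ and $a_n^+:=l_n^+-N_{B_n}$ tend to infinity almost surely.}
We have
\[
l_{n+1}^--N_{B_{n+1}\setminus B_n}\leq N_{B_n}\leq l_{n+1}^+-N_{B_{n+1}\setminus B_n},
\]
and both bounds are $\FF(B_n^c)$-measurable. They are therefore also bounds for $l_n^-$ and $l_n^+$, which means that $a_n^\pm\leq a_{n+1}^\pm$. As $a_n^\pm$ is $\mathcal G_n$-measurable, Step 1 shows that its limit $a^\pm$ is a constant. If this constant were finite, then
\[
N_B=\lim_{n\to\infty}\big(l_n^\pm\mp a^\pm-N_{B_n\setminus B}\big)
\]
would be $\FF(B^c)$-measurable for every bounded $B$, and $\PP$ would be rigid.

\emph{Step 3. Almost surely, every nontrivial finite linear combination $f$ of the $f_j$ is nonzero almost everywhere in $B_n$.}
Unique continuation will play here the role that real analyticity plays in \cite{BFQ}. Let $J\subset[-\Lambda,\Lambda]$ with $\Lambda>0$. Let $(\varphi_i)$ be an orthonormal basis of $L^2(B_n)$ made of test functions whose span is dense in $C_c^\infty(B_n)$. By \eqref{Mean},
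\[
\EE\sum_i\langle K^{B_n}\LL^k\varphi_i,\LL^k\varphi_i\rangle=\sum_i\|P\LL^k\varphi_i\|^2\leq\Lambda^{2k}\|\mathbf 1_J(\LL)\chi_{B_n}\|_2^2 .
\]
Thus $\sum_k(2\Lambda)^{-2k}\sum_{i,j}\lambda_j|\langle\LL^k\varphi_i,f_j\rangle|^2$ is almost surely finite. On this event, the distributions $\LL^kf$ belong to $L^2(B_n)$, with norms at most $C_f(2\Lambda)^k$. The series
\[
F(x,t):=\sum_{k\geq0}\frac{t^{2k}}{(2k)!}\LL^kf(x)
\]
then solves the elliptic equation $\partial_t^2F=\LL F$ on $B_n\times\mathbb{R}$, and is therefore smooth. Suppose that $f$ vanishes on a set of positive measure. At a density point $x_0$ of this set, all the derivatives of $f$ vanish, hence so do those of each $\LL^kf$. So $F$ vanishes to infinite order at $(x_0,0)$. By Aronszajn's theorem (\cite{Aro}), a solution on a connected domain of a second order elliptic equation, with smooth coefficients and real principal part, is zero if it has a zero of infinite order. Thus $f=F(\cdot,0)=0$, a contradiction.

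\emph{Step 4. Proof of (1).}
By Step 3, expansion along a column and induction on $l$, every determinant $\det(f_{j_p}(x_q))_{p,q\leq l}$ with distinct indices $j_p$ is nonzero almost everywhere. The two-stage sampling then shows that $\PP$ is equivalent to the restriction of $\sigma_n:=\Poi_{B_n}\otimes\PP|_{B_n^c}$ to the event $\Omega_n:=\{l_n^-\leq N_{B_n}\leq l_n^+\}$.

Let $B$ be bounded. We have $\PP\ll\Poi_B\otimes\PP|_{B^c}$ by (C2). Conversely, let $X'=(X\setminus B)\cup Y$, where $Y$ is independent of $X$ with law $\Poi_B$, and let $\mathcal N$ be a $\PP$-null event. If $B\subset B_n$, the law of $X'$ is absolutely continuous with respect to $\sigma_n$, so $X'\notin\mathcal N\cap\Omega_n$ almost surely. Besides, $X'\in\Omega_n$ whenever $a_n^-(X)\geq N_B(X)$ and $a_n^+(X)\geq|Y|$. By Step 2, this holds for large $n$. Hence $X'\notin\mathcal N$ almost surely, and $\PP$ is tolerant.

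\emph{Step 5. Proof of (2).}
The projection $P'$ is elliptic and $\kappa_g(P')=\kappa_g(P)\neq0$. By Theorem \ref{teo1} and by (1), both $\PP$ and $\PP':=\PP_{P'}$ are tolerant. Since $P'\leq P$, they admit a coupling in which the second configuration is contained in the first (\cite{Gol}, \cite[Theorem 3.8]{Lyo}). The total variation distance between $\PP|_{B_n^c}$ and $\PP'|_{B_n^c}$ is therefore at most $\eta_n:=\tr(\chi_{B_n^c}(P-P'))$, which tends to zero.

Let $\PP(\mathcal N)=0$, and let $\mathcal N_n$ be the set of configurations in $B_n^c$ over which the section of $\mathcal N$ has positive $\Poi_{B_n}$-measure. Tolerance of $\PP$ gives $\PP|_{B_n^c}(\mathcal N_n)=0$. Tolerance of $\PP'$ gives $\PP'(\mathcal N)\leq\PP'|_{B_n^c}(\mathcal N_n)\leq\eta_n$. Thus $\PP'\ll\PP$, and the roles of the two measures may be exchanged.
\end{proof}

\section{The hyperbolic-type point process}
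We keep the notation of \cite{DL}. On the unit disc $\DD$, let $\lambda_\nu(dz)=(1-|z|^2)^{2\nu-2}dz$ and
\[
H_\nu=-4(1-|z|^2)^2\frac{\partial^2}{\partial z\partial\bar z}+8\nu(1-|z|^2)\bar z\frac{\partial}{\partial\bar z},
\]
which is self-adjoint in $L^2(\DD,\lambda_\nu)$. Let $m\geq0$ be an integer such that $\alpha:=2(\nu-m)-1>0$. Then $4m(2\nu-m-1)$ is an eigenvalue of $H_\nu$. We denote by $G_m^\nu$ both the projection onto its eigenspace and the kernel of this projection. The hyperbolic-type point process $\PP_m^\nu$ is the process of $G_m^\nu$.

We need three facts from \cite{EGIM} and \cite{DL}. The eigenspace has an orthonormal basis of the form $e_j(z)=R_j(|z|)e^{ij\arg z}$, $j\geq-m$. The kernel is covariant under the M\"obius group, so that $\PP_m^\nu$ is invariant. Finally,
\begin{equation}\label{Kernel}
|G_m^\nu(z,w)|^2\lambda_\nu(dz)\lambda_\nu(dw)=\frac{\alpha^2}{\pi^2}(1-|\zeta|^2)^{\alpha+1}P_m^{(0,\alpha)}(1-2|\zeta|^2)^2\lambda_0(dz)\lambda_0(dw),\qquad\zeta=\frac{z-w}{1-\bar zw},
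\end{equation}
where $P_m^{(0,\alpha)}$ is the Jacobi polynomial. In particular, the intensity is $(\alpha/\pi)\lambda_0$.

\begin{pro}\label{pro2}
For $g(z)=z$, we have $G_m^\nu\in\BB_g$ and $\kappa_g(G_m^\nu)=1$.
\end{pro}

Let $N_r$ be the number of particles in $D_r=\{|z|<r\}$. Its variance is equivalent to $C_m^\nu/(1-r^2)$ as $r\to1^-$, for an explicit constant $C_m^\nu$ (\cite[Theorem 1]{DL}). We shall see that this order of magnitude survives conditioning.

\begin{teo}\label{teo3}
Let $\nu>1/2$ and let $m$ be an integer with $0\leq m<\nu-1/2$. Then $\PP_m^\nu$ is tolerant and is equivalent to its reduced Palm measures of all orders. Moreover, there exists $c_m^\nu>0$ such that
\[
\frac{c_m^\nu}{1-r^2}\leq\EE\big[\Var(N_r\,|\,\FF(D_r^c))\big]\leq\frac{2(\nu-m)-1}{1-r^2},\qquad\frac45\leq r<1 .
\]
\end{teo}

\begin{proof}[Proof of Proposition \ref{pro2}]
Write $P=G_m^\nu$. For fixed $z$, the change of variable $w\mapsto\zeta$ preserves $\lambda_0$. We also have
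\[
z-w=\frac{\zeta(1-|z|^2)}{1-\bar z\zeta},\qquad|\zeta|^2\int_\DD\frac{dz}{|1-\bar z\zeta|^2}=\pi\log\frac1{1-|\zeta|^2}.
\]
Integrating $|z-w|^2$ against \eqref{Kernel}, we find
\[
\|[z,P]\|_2^2=\|[\bar z,P]\|_2^2=\alpha^2\int_0^1(1-s)^{\alpha-1}P_m^{(0,\alpha)}(1-2s)^2\log\frac1{1-s}\,ds<\infty .
\]
Comparing angular dependences, we see that $P(ze_j)=w_je_{j+1}$ and $P(\bar ze_j)=\overline{w_{j-1}}e_{j-1}$ for some numbers $w_j$, with $w_{-m-1}=0$. Since $\|ze_j\|=\|\bar ze_j\|$,
\[
\kappa_g(P)=\sum_{j\geq-m}\big(\|\Gamma_{\bar z}e_j\|^2-\|\Gamma_ze_j\|^2\big)=\sum_{j\geq-m}\big(|w_j|^2-|w_{j-1}|^2\big)=\lim_{j\to\infty}|w_j|^2 .
\]
Now $|w_j|^2=\|ze_j\|^2-\|\Gamma_ze_j\|^2$. The operators $\Gamma_z$ and $\chi_{D_r}P$ are compact, so $\|\Gamma_ze_j\|\to0$ and $\|\chi_{D_r}e_j\|\to0$ for every $r<1$. Hence $\|ze_j\|\to1$ and $|w_j|\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo3}]
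The projection $P=G_m^\nu$ is elliptic, so the first assertion follows from Proposition \ref{pro2} and Theorem \ref{teo2}. The upper bound follows from $\Var(N_r)\leq\EE N_r=\alpha r^2/(1-r^2)$.

For the lower bound, let $U$ be the unitary representation of the M\"obius group on the centered variables of $L^2(\PP_m^\nu)$. We first show that $U$ is contained in a multiple of the regular representation. Let $Y_u$ be as in \eqref{Yu}, let $\gamma$ be a M\"obius map and let $u'=u\circ\gamma^{-1}$. For $\gamma$ outside a compact set, $u$ and $u'$ have disjoint supports, and Schur's formula for block determinants gives
\[
\EE[Y_uY_{u'}]=\EE Y_u\,\EE Y_{u'}\,\det\Big(1-(1-uPu)^{-1}uPu'(1-u'Pu')^{-1}u'Pu\Big).
\]
Using $|\det(1-R)-1|\leq\|R\|_1e^{\|R\|_1}$, we bound the covariance of $Y_u$ and $Y_{u'}$ by $C_u\|uPu'\|_2^2$. By Fubini's theorem, the Haar integral of $\|uPu'\|_2^2$ over $\gamma$ is a constant multiple of $\|uP\|_2^2\int u^2d\lambda_0<\infty$. The covariance is thus a bounded and integrable function of $\gamma$, hence a square integrable one. By Godement's theorem (\cite[13.8.6]{Dix}), a continuous square integrable function of positive type is a coefficient of the regular representation. As the variables $Y_u-\EE Y_u$ span a dense subspace, the claim follows.

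Give $\DD$ the metric of curvature $-1$, with area $dA$ and Laplacian $\Delta\geq1/4$. Then $D_r$ is a ball of radius $\rho$, where $\cosh^2(\rho/2)=1/(1-r^2)$, and $\rho>2$ for $r\geq4/5$. Let $B_z$ be the ball of radius one centered at $z$, and set
\[
\xi_z:=N_{B_z}-\EE[N_{B_z}\,|\,\FF(B_z^c)],\qquad v:=\EE\xi_0^2 .
\]
Tolerance gives $v>0$, and invariance gives $\xi_{\gamma0}=U(\gamma)\xi_0$. Let $h$ be a radial test function, and let $\|h\|_*$ be the norm of the convolution by $h$ on $L^2(\DD,dA)$. The claim implies that
\begin{equation}\label{Temp}
\Big\|\int h(z)\xi_z\,dA(z)\Big\|_{L^2}\leq\|h\|_*\sqrt v .
\end{equation}

We choose $h$ by means of the wave equation, as in \cite{CGT}. Let $h_0\geq0$ be a radial test function of integral one supported in $B_0$, and put
\[
h_t:=\cos\big(t\sqrt{\Delta-1/4}\big)h_0 .
\]
Then $\|h_t\|_*\leq\|h_0\|_*\leq1$. By finite propagation speed, $h_t$ is supported in the ball of radius $1+t$. The integral $I(t)=\int h_t\,dA$ satisfies $I''=I/4$, $I(0)=1$ and $I'(0)=0$, so that $I(t)=\cosh(t/2)$.

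Take $t=\rho-2$ and $\Xi=\int h_t(z)\xi_z\,dA(z)$. For $z$ in the support of $h_t$, we have $B_z\subset D_r$. So $\xi_z$ is orthogonal to the $\FF(D_r^c)$-measurable variables, and $\EE[N_r\xi_z]=\EE[N_{B_z}\xi_z]=v$. Therefore
\[
\EE\big[\big(N_r-\EE[N_r\,|\,\FF(D_r^c)]\big)\,\Xi\big]=v\cosh(\rho/2-1).
\]
The Cauchy--Schwarz inequality and \eqref{Temp} yield
\[
\EE\big[\Var(N_r\,|\,\FF(D_r^c))\big]\geq v\cosh^2(\rho/2-1)\geq\frac{e^{-2}v}{1-r^2}.\qedhere
\]
\end{proof}

\section{Landau bands on a surface and the conformal type}
Let $M$ be a connected, oriented, complete and noncompact Riemannian surface with positive injectivity radius. Let $k_M$ be its Gauss curvature and $\mu$ its area. Let $\theta$ be a smooth real one-form, with magnetic field $\beta$ defined by $d\theta=\beta\,d\mu$, and let $V$ be a smooth real potential. Set
\[
\nabla:=d-i\theta,\qquad\LL:=\nabla^*\nabla+V .
\]
We fix an integer $m\geq0$ and assume that, for some constants $b,\delta>0$,
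\begin{equation}\label{Hyp}
|k_M|\leq\delta,\qquad|\beta-b|\leq\delta,\qquad|V|\leq\delta,\qquad b>2(m+2)^2\delta .
\end{equation}
By completeness, the operators of Laplace and Dirac type used below are essentially self-adjoint on test functions (\cite{Che}).

\begin{defi}
For $0\leq j\leq m$, the $j$-th \emph{Landau band} is the spectral projection $P_j$ of $\LL$ on $(2jb,(2j+2)b)$.
\end{defi}

In the flat plane, with $\beta=b$ and $V=0$, these bands give the Ginibre-type processes.

\begin{teo}\label{teo4}
Assume \eqref{Hyp}, and let $P$ be the sum of a nonempty subfamily of $P_0,\dots,P_m$.
\begin{enumerate}
\item If Brownian motion on $M$ is recurrent, then $\PP_P$ is rigid.
\item If $M$ carries a nonconstant bounded holomorphic function with finite Dirichlet integral, then $\PP_P$ is not rigid, is tolerant and is equivalent to all its reduced Palm measures.
\item If $M$ has finite topological type, then one of these two cases occurs. Thus $\PP_P$ is rigid if and only if $M$ is recurrent.
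\end{enumerate}
\end{teo}

Since no explicit kernel is available, we replace Proposition \ref{pro2} by a commutator estimate and an invariance property of $\kappa_g$. The latter is an instance of Connes' pairing between cyclic cocycles and $K$-theory (\cite{Con}), which has a short direct proof in our situation.

\begin{pro}\label{pro3}
Let $\nabla$ be any unitary connection on the trivial line bundle over $M$, and let $q$ be a bounded real function. Let $Q$ be the spectral projection of $\nabla^*\nabla+q$ on a bounded interval whose endpoints are outside the spectrum. Then $wQ$ is Hilbert--Schmidt for every $w\in L^2(M)$, so that $Q$ is locally trace class. Moreover, there is a constant $C$ such that
\[
\|[g,Q]\|_2\leq C\|dg\|_{L^2(M)}
\]
for every bounded smooth function $g$ with bounded gradient.
\end{pro}

\begin{pro}\label{pro4}
Let $g$ be a bounded function whose level sets are null, and let $Q,Q'\in\BB_g$ be projections. If some $A=Q'AQ\in\BB_g$ maps $\Ran Q$ bijectively onto $\Ran Q'$, then $\kappa_g(Q)=\kappa_g(Q')$. In particular, $\kappa_g$ is constant along norm continuous paths of projections of $\BB_g$.
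\end{pro}

\begin{proof}[Proof of Proposition \ref{pro3}]
Under our geometric assumptions, the heat kernel of the Laplacian $\Delta$ of $M$ satisfies $p_t(x,x)\leq C/\min(t,1)$ (\cite{LY}). Hence $\int_0^\infty te^{-t}p_t(x,x)\,dt$ is bounded, that is, $(\Delta+1)^{-1}$ maps $L^2$ into $L^\infty$. So does $(\nabla^*\nabla+1)^{-1}$, by the diamagnetic inequality $|(\nabla^*\nabla+1)^{-1}f|\leq(\Delta+1)^{-1}|f|$ of \cite{HSU}.

Write $Q$ as a contour integral of the resolvent $R_\zeta=(\nabla^*\nabla+q-\zeta)^{-1}$. By the resolvent identity, $R_\zeta:L^2\to L^\infty$ and $\nabla R_\zeta:L^2\to L^2$ are bounded, uniformly on the contour. For any bounded operator $R:L^2\to L^\infty$, we have $\|wR\|_2\leq\|w\|_{L^2}\|R\|_{L^2\to L^\infty}$. This proves the first assertion. Next, multiplication by $g$ preserves the form domain, and
\[
\langle\nabla(gs),\nabla s'\rangle-\langle\nabla s,\nabla(\bar gs')\rangle=\langle s\,dg,\nabla s'\rangle-\langle\nabla s,s'\,d\bar g\rangle .
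\]
Taking $s$ in the range of $R_\zeta$ and $s'$ in that of $R_{\bar\zeta}$, we get
\[
[g,R_\zeta]=(\nabla R_{\bar\zeta})^*(dg\,R_\zeta)-(d\bar g\,R_{\bar\zeta})^*(\nabla R_\zeta).
\]
Both terms have Hilbert--Schmidt norm at most $C\|dg\|_{L^2}$, and it remains to integrate over the contour.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro4}]
The algebra $\BB_g$ is stable under inversion and holomorphic functional calculus. It therefore contains the partial isometry $U=A(A^*A+1-Q)^{-1/2}$, which satisfies $U^*U=Q$ and $UU^*=Q'$. Let $c$ and $c'$ be the kernels of $[g,U]$ and $[\bar g,U]$. The identity $[\bar g,[g,U]]=[g,[\bar g,U]]$ gives
\[
|g(x)-g(y)|\,|c(x,y)|=|g(x)-g(y)|\,|c'(x,y)|,
\]
whence $\|[g,U]\|_2=\|[\bar g,U]\|_2$. Now cut $[g,U]$ into blocks, by $Q'$ and $1-Q'$ on the left and by $Q$ and $1-Q$ on the right. One block vanishes, and the three others give
\[
\|[g,U]\|_2^2=\|U^*gU-QgQ\|_2^2+\|(1-Q')gQ'\|_2^2+\|(1-Q)\bar gQ\|_2^2 .
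\]
Replacing $g$ by $\bar g$ changes the operator in the first term into its adjoint. Subtracting the two identities yields $\kappa_g(Q)=\kappa_g(Q')$. For the last assertion, take $A=Q'Q$ when $\|Q-Q'\|<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo4}]
We use the classical ladder operators, in the spirit of \cite{KLT}. Let $L_0$ be the trivial bundle with connection $\nabla$, and let $L_{j+1}=L_j\otimes\Lambda^{0,1}T^*M$. The magnetic field of $L_j$ is $\beta_j=\beta+jk_M$. Let $d_j$ be the closure of $\sqrt2\,\nabla^{0,1}:L_j\to L_{j+1}$. The Bochner--Kodaira formulas read
\begin{equation}\label{BK}
\Box_j:=d_j^*d_j=\nabla^*\nabla-\beta_j,\qquad d_jd_j^*=\Box_{j+1}+2\beta_{j+1}.
\end{equation}
Line bundles over a noncompact surface are trivial, so we regard all these operators as acting in $L^2(M)$.

Set $\varepsilon=(m+2)\delta$. Then $|\beta_j-b|\leq\varepsilon$ for $j\leq m+1$, and $2(m+2)\varepsilon<b$. The operators $d_j^*d_j$ and $d_jd_j^*$ have the same nonzero spectrum. By \eqref{BK}, every nonzero point of the spectrum of $\Box_j$, $j\le m$, is thus within $2\varepsilon$ of the spectrum of $\Box_{j+1}+2b$. Descending induction from $\Box_{m+1}\geq0$ gives
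\begin{equation}\label{Bands}
\operatorname{spec}\Box_j\subset\bigcup_{k=0}^{m-j}\big[2k(b-\varepsilon),2k(b+\varepsilon)\big]\cup\big[2(m-j+1)(b-\varepsilon),\infty\big),\qquad0\leq j\leq m .
\end{equation}
Consequently, if $q$ is a real function with $|q|\leq2\varepsilon$, the endpoints of the interval
\[
I_j:=\big((2(m-j)-1)b,\,(2(m-j)+1)b\big)
\]
lie outside the spectrum of $\Box_j+q$. Let $Q_j(q)$ be the spectral projection of $\Box_j+q$ on $I_j$. It depends continuously on $q$ in norm, and Proposition \ref{pro3} applies to it. Note that $P_m=Q_0(\beta-b+V)$. Since \eqref{Hyp} remains true when $m$ is decreased, whatever we prove for $P_m$ holds for the lower bands as well. In particular, $P$ is elliptic and satisfies the estimate of Proposition \ref{pro3}.

(1) This is the argument of Ghosh and Peres. Let $B$ be bounded. By recurrence, there are test functions $f_n$, equal to one on $B$, with $\|df_n\|_{L^2}\to0$ (\cite[Theorem 5.1]{Gri}). The variance of $\sum_{x\in X}f_n(x)$ equals $\|\Gamma_{f_n}\|_2^2\leq\|[f_n,P]\|_2^2$, which tends to zero. Hence $N_B$ is the limit in $L^2$ of the $\FF(B^c)$-measurable variables $\EE\sum_{x\in X}f_n(x)-\sum_{x\in X\setminus B}f_n(x)$.

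(2) Let $g$ be the given holomorphic function. Its level sets are null. Its gradient is bounded, by the Cheng--Yau estimate for bounded harmonic functions (\cite{CY}). Hence all the $Q_j(q)$ belong to $\BB_g$, and by Proposition \ref{pro4} the number $\kappa_g(Q_j(q))$ does not depend on $q$. We now show that it does not depend on $j$ either.

Let $j<m$, $Q=Q_j(0)$ and $Q'=Q_{j+1}(2\beta_{j+1}-2b)$. By \eqref{BK}, these are the spectral projections of $d_j^*d_j$ and $d_jd_j^*$ on the same interval $I_j\subset(b,\infty)$. The operator $A=d_jQ$ is therefore bounded, extends $Q'd_j$, and maps $\Ran Q$ bijectively onto $\Ran Q'$. Multiplication by $f\in\{g,\bar g\}$ preserves the domain of $d_j$, and $[f,d_j]$ is the multiplication by a function of modulus at most $\sqrt2\,|dg|$. So
\[
[f,A]=[f,Q']A+Q'[f,d_j]Q+A[f,Q]
\]
is Hilbert--Schmidt, by Proposition \ref{pro3}. Proposition \ref{pro4} gives $\kappa_g(Q)=\kappa_g(Q')$.

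Altogether, $\kappa_g(P_m)=\kappa_g(\Pi)$ with $\Pi:=Q_m(0)$. By \eqref{Bands}, $\Pi$ is the projection onto $\ker d_m$. As $g$ is holomorphic, it commutes with $d_m$, so $(1-\Pi)g\Pi=0$ and
\[
\kappa_g(\Pi)=\|[g,\Pi]\|_2^2=\iint|g(x)-g(y)|^2|\Pi(x,y)|^2\,d\mu(x)\,d\mu(y).
\]
This is positive unless $\Pi=0$. Suppose that $\Pi=0$. Since $d_md_m^*\geq2(b-\varepsilon)>0$, the operator $d_m$ then has a bounded inverse, which commutes with the normal operator $g$. By Fuglede's theorem, this inverse commutes with $\bar g$. Then so does $d_m$, which means that $\bar g$ is holomorphic. This is impossible because $g$ is not constant.

Hence $\kappa_g(P_m)>0$, and likewise for the lower bands. By additivity, $\kappa_g(P)>0$, and Theorems \ref{teo1} and \ref{teo2} apply.

(3) A Riemann surface of finite topological type is conformally a compact surface minus finitely many points and disjoint closed discs (see e.g. \cite{Sto}). If only points are removed, then $M$ is recurrent, since recurrence is a conformal invariant in dimension two. Otherwise, the Riemann--Roch theorem provides a nonconstant meromorphic function whose only pole is the center of a removed disc. Its restriction to $M$ is bounded and has finite Dirichlet integral.
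\end{proof}

\begin{rem}[Asymptotically flat planes]
Let $M$ be a complete rotationally symmetric plane of nonpositive curvature, with $k_M=-c/(\rho^2\log\rho)$ at large distance $\rho$ from the pole. By Milnor's criterion (\cite{Mil}), $M$ is recurrent if and only if $c\leq1$. The curvature tends to zero at infinity for every $c$. Nevertheless, under \eqref{Hyp}, the Landau bands are rigid for $c\leq1$ and tolerant for $c>1$.
\end{rem}

\begin{rem}
Two questions are left open. We do not know whether the mean conditional variance in Theorem \ref{teo3}, multiplied by $1-r^2$, has a limit. Also, Theorem \ref{teo4} says nothing about the transient surfaces of infinite topological type which carry no function as in (2).
\end{rem}

\end{document}
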